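# Bottlenecks and the (Un)Decidability of Almost Divergent Weighted Timed Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Value Problem for almost divergent weighted timed games is decidable with two clocks and undecidable with three. We ask which ways of using the clocks cause this change. For turn-based games with bounded clocks, given in region form, we define a condition on the guards and resets of zero-weight cycles, called *tameness*. For tame almost divergent games, with any number of clocks and arbitrary integer weights, the Value and Existence Problems are decidable, although value iteration need not terminate.

The condition is exact in the following sense. Fix any region automaton whose transitions each reset one clock. Consider the almost divergent games whose zero-weight cycles follow it, up to finite control and instantaneous choices. Their Value Problem is decidable if and only if the automaton is tame.

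## 1 Introduction

A weighted timed game (WTG) is played on a timed automaton [1] whose transitions have a cost and whose locations have a cost per time unit. Player Min wants to reach a goal location cheaply, and player Max opposes her. The *Value Problem* asks whether the infimum of the costs that Min can guarantee is at most a given threshold. The *Existence Problem* asks whether she can guarantee the threshold itself.

Both problems are undecidable in general [5, 7]. The Value Problem is decidable with one clock [6, 15]. Guilmant, Ouaknine, Vialard and Wuttke [13] showed that it is undecidable with two. In general the value cannot even be approximated [12], although Vialard and Ouaknine [18] recently proved that it can under a time bound.

A second line of work restricts the weights of cycles. In *divergent* games these weights are bounded away from zero, and the value is computable for any number of clocks [4, 8]. *Almost divergent* games also allow cycles of weight exactly zero, which together form the *kernel*. Their value can be approximated [5, 9]. Their Value Problem is undecidable with three clocks [5], but decidable with two [13, 17], because value iteration terminates in two-clock kernels.

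This settles the problem in terms of the number of clocks. However, the three-clock reduction uses its clocks in one particular way, and says nothing about other kernels. We therefore ask:

> Given the guards and resets that a kernel may use, and the order in which it may use them, is the Value Problem decidable?

| Kernel | Clocks | Value Problem |
|---|---|---|
| empty | any number | decidable [4, 8] |
| arbitrary | 2 | decidable [13, 17] |
| arbitrary | 3 or more | undecidable [5] |
| tame | any number | **decidable** |
| built on any fixed simple pattern that is not tame | those of the pattern | **undecidable** |

*Table 1. Almost divergent games. New results are in bold.*

### Contributions

All games are turn-based, have bounded clocks, and are given in the region form of Section 2.

Informally, a *bottleneck* of a cycle is a transition through which the past influences the future in only two ways: through quantities that the cycle never changes, and through one inequality on one number. A game is *tame* if every strongly connected part of its kernel has a bottleneck (Definition 5).

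**Theorem 1.** *The value function of a tame almost divergent WTG is computable, and is piecewise linear with rational coefficients where it is finite. The Value Problem and the Existence Problem are decidable for these games.*

A *pattern* is a region automaton without owners or weights. A game is *built on* a pattern if its kernel follows the pattern up to finite control and *idle* transitions, which take no time and reset nothing. Our dichotomy concerns *simple* patterns (Definition 8). These include all patterns whose transitions each reset exactly one clock.

**Theorem 2.** *Let $\mathcal A$ be a simple pattern. If $\mathcal A$ is tame, the Value Problem is decidable for almost divergent WTGs built on $\mathcal A$. Otherwise it is undecidable, even when weights are non-negative and all cycles have weight zero.*

If we prescribe only which sets of clocks may be reset, the criterion is very short.

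**Corollary 3.** *Let $\mathcal F$ be a family of non-empty subsets of the clock set $\mathcal X$. Consider the almost divergent WTGs in which every kernel transition is idle or has its reset set in $\mathcal F$. Their Value Problem is decidable if and only if $Y\cup Y'=\mathcal X$ for all distinct $Y,Y'\in\mathcal F$.*

With two clocks, every family passes this test. Tameness is a property of the presentation of a game, and we do not classify patterns that are neither simple nor tame. We claim no complexity bound for Theorem 1.

Our starting point is the observation of [13, 17] that a resetting two-clock transition with a free delay optimises a function of one variable over a half-line. Their termination argument does not extend to tame games (Example 7), so we define the winning sets in linear real arithmetic instead. The counter encoding and the punishments in our reduction descend from [7, 2, 5], and we follow the version in [13]. Viewing runs as flows goes back to Puri's orbit graphs [16] and the corner-point abstraction [3]. The new step in the reduction is that *every* simple pattern that is not tame can carry such an encoding.

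## 2 Definitions

A **weighted timed game** is a tuple $(L_{\mathsf{Min}},L_{\mathsf{Max}},G,\mathcal X,T,w)$. The finite set of locations $L=L_{\mathsf{Min}}\uplus L_{\mathsf{Max}}$ contains the set $G$ of goal locations, which have no outgoing transitions. A transition $t\in T$ from $\ell$ to $\ell'$ has a reset set $Y\subseteq\mathcal X$ and a guard, which is a conjunction of comparisons of clocks with integers. The function $w$ gives integer weights to locations and transitions.

In a configuration $(\ell,\nu)$, the owner of $\ell$ picks a transition $t$ and a delay $d\ge0$ such that $\nu+d$ satisfies the guard. This **step** leads to $(\ell',(\nu+d)[Y:=0])$ and has weight $d\,w(\ell)+w(t)$. The weight of a play is the sum over its steps if it reaches $G$, and $+\infty$ otherwise.

The **value** $\mathsf{Val}(\ell,\nu)$ is the infimum, over Min's strategies, of the supremum of the weights of the resulting plays. Given $\ell$ and $c\in\mathbb Q$, the Value Problem asks whether $\mathsf{Val}(\ell,\mathbf 0)\le c$. The Existence Problem asks whether Min has a strategy from $(\ell,\mathbf 0)$ all of whose plays have weight at most $c$.

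**Region form.** Following [13, Section 4], we present games with bounded clocks as trimmed region $[0,1)$-games. Each location has a region $(X_0,\dots,X_p)$, a partition of $\mathcal X$ in which only $X_0$ may be empty. The valuations of the location give the clocks of $X_i$ a common value $v_i$, where $0=v_0<v_1<\dots<v_p<1$. Each transition allows exactly one of the following:

- the delay $0$, through a guard $x=0$ with $x\in X_0$;
- the delay $1-v_p$, through a guard $x=1$ with $x\in X_p$, in which case its reset set contains $X_p$;
- all delays after which every clock lies in $(0,1)$.

The first two kinds are **rigid** and the third is **free**. A transition of the first kind with no reset is **idle**. Every non-goal location has an outgoing transition.

**Kernels.** A cycle is a non-empty closed path, possibly with repetitions. A set of transitions is **strongly connected** if it is the set of transitions of some cycle.

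A WTG is **almost divergent** if, in each strongly connected component, the runs that follow cycles either all have weight in $\{0\}\cup[1,\infty)$ or all have weight in $\{0\}\cup(-\infty,-1]$. A **zero-cycle** is a cycle all of whose runs have weight $0$. The **kernel** is the set of transitions that lie on zero-cycles.

## 3 Interlude: marks, bottlenecks and patterns

### 3.1 Valuations on a circle

A location with region $(X_0,\dots,X_p)$ has $p+1$ **marks**, numbered $0,\dots,p$. At absolute time $\tau$, we draw mark $i$ at the point $\tau-v_i$ of the circle $\mathbb R/\mathbb Z$. Thus mark $0$ is the present moment, and mark $p$ is the next mark that time will meet.

The marks cut the circle into **gaps** of lengths $g_i=v_{i+1}-v_i$, where $v_{p+1}=1$. We identify a valuation with its gap vector, which is any positive vector of sum $1$. Norms are maximum norms.

Mark $i$ **survives** a transition $t$ if some clock of $X_i$ is not reset, or if $t$ is rigid and fires at that mark ($i=0$ for the first kind, $i=p$ for the second). Otherwise it **dies**. Survivors keep their positions on the circle. The marks of the target are the survivors, together with one **fresh** mark if $t$ is free. The fresh mark is placed in the gap $g_p$.

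We use three further notions.

- The marks of the source, together with the fresh mark if there is one, cut the circle into the **pieces** of $t$. Each piece lies in one source gap and in one target gap.
- The survivors cut the circle into the **arcs** of $t$. We write $\gamma_t$ for the vector of their lengths in a fixed cyclic order, with $\gamma_t=(1)$ if there is at most one survivor.
- The transition $t$ is **one-sided** if it is rigid, or has no survivor, or one of the marks $0$ and $p$ survives it.

**Observation 4.** *Let $t$ be a transition.*

1. *Any positive lengths of sum $1$ for the pieces are realised by a step along $t$. In particular, every valuation of the target has a predecessor.*
2. *In a step from $\nu$ to $\nu'$, the vector $\gamma_t$ is a linear function of $\nu$, and also of $\nu'$. We write $\gamma_t(\nu)=\gamma_t(\nu')$.*
3. *If $t$ is one-sided, the set of successors of $\nu$ depends only on $\gamma_t(\nu)$ and $g_p(\nu)$. For fixed $\gamma_t(\nu)$, it is non-decreasing in $g_p(\nu)$.*

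*Proof.* The lengths of the pieces specify a source valuation and a legal delay. Every gap and every arc is a non-empty union of pieces. This gives (1) and (2).

If $t$ is rigid or has no survivor, $\gamma_t(\nu)$ determines the successor. Otherwise the successor is determined by $\gamma_t(\nu)$ and the distance from the fresh mark to a surviving end of $g_p$. That distance ranges over $(0,g_p(\nu))$, or over $(0,g_p(\nu)]$ when $X_0=\emptyset$. ∎

### 3.2 Bottlenecks

**Definition 5.** Let $H$ be a strongly connected set of transitions. A mark of a location of $H$ is **permanent** in $H$ if it survives along every path in $H$ from that location. A transition $t\in H$ is **narrow** in $H$ if it has at most one survivor, or if all its survivors are permanent. It is a **bottleneck** of $H$ if it is narrow and one-sided.

A set of transitions is **tame** if each of its strongly connected subsets has a bottleneck. A WTG is tame if its kernel is.

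**Lemma 6.** *Let $H$ be strongly connected.*

1. *Each transition of $H$ maps the permanent marks of its source bijectively onto those of its target.*
2. *There is a cycle in $H$ along whose repetition every non-permanent mark dies.*
3. *If $H$ has no free transition, all its transitions are bottlenecks.*

*Proof.* (1) Survival is injective and maps permanent marks to permanent marks. By strong connectivity, all locations of $H$ have equally many permanent marks. It also follows that a non-permanent mark never becomes permanent.

(2) Among the cycles of $H$ at a fixed location, let $\pi$ have the fewest surviving marks. Suppose that a non-permanent mark survives $\pi$. We can then extend $\pi$ by a path that kills this mark, and close the path into a cycle with fewer survivors. This is impossible, so every non-permanent mark on $\pi$ dies within two rounds.

(3) No mark is ever created, so by strong connectivity none dies. Hence all marks are permanent. ∎

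A bottleneck of $H$ remains a bottleneck in every strongly connected subset that contains it. So a set of transitions is tame exactly when repeatedly deleting a bottleneck from a strongly connected component removes all cycles. Permanent marks are found by a reachability computation on pairs of a location and a mark. Given the kernel, tameness can therefore be tested in time polynomial in the region form.

Divergent games are tame. So are games in which every kernel cycle has a transition that resets all clocks.

A kernel whose locations have at most two marks is tame too. Its free transitions are one-sided and have at most one survivor, and Lemma 6(3) covers the remaining case. This includes two-clock kernels in which every transition resets a clock, the form to which [13, Section 5.3] reduces all two-clock kernels.

**Example 7.** We modify the three-clock example of [13, Section 5.4]. The kernel is a single cycle of weight zero.

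| Location | Owner | Region | Kernel transition | Exit with delay $0$ |
|---|---|---|---|---|
| $\ell_0$ | Min | $0=x=z<y$ | free, resets $z$, to $\ell_1$ | cost $2-y$ |
| $\ell_1$ | Max | $0=z<x<y$ | delay $0$, resets $x$, to $\ell_2$ | cost $x+y$ |
| $\ell_2$ | Max | $0=x=z<y$ | free, resets $x,z$, to $\ell_0$ | none |

Section 4.3 shows how to realise such exit costs. The last transition is a bottleneck, so the game is tame.

Write $b=1-y$ in $\ell_0$. By always waiting $b/2$, Min holds Max's exit cost to $1$ and drives her own towards $1$. Max guarantees $1$ by never exiting. So the value is $1$.

To guarantee $1+\eta$, Min must wait at most $(b+\eta)/2$. If Max's delays are negligible, $b+\eta$ is then at best halved in each round, and she may exit only when $b\le\eta$. Doing so within $n$ rounds from $b_0$ requires $\eta\ge2^{-n-1}b_0$. No bound on the length of plays achieves the value, so value iteration does not terminate.

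### 3.3 Patterns

**Definition 8.** A **pattern** $\mathcal A$ is a timed automaton in region form. It is tame if its set of transitions is. It is **simple** if, on its cycles, every location has $X_0\neq\emptyset$ and every transition is one-sided.

A WTG with the same clocks is **built on** $\mathcal A$ if there is a region-preserving map $h$ from its kernel locations to the locations of $\mathcal A$ with the following property. Every kernel transition $\ell\to\ell'$ either is idle with $h(\ell)=h(\ell')$, or copies the guard and resets of a transition $h(\ell)\to h(\ell')$.

A pattern is simple whenever every transition resets some clock and every free transition resets only one. Indeed, a free transition on a cycle then kills at most one mark.

## 4 Undecidability

**Theorem 9.** *Suppose that a pattern $\mathcal A$ contains a strongly connected set $H$ in which no transition is narrow and every location has $X_0\ne\emptyset$. Then the Value Problem is undecidable for WTGs built on $\mathcal A$ that have non-negative weights and whose cycles are all zero-cycles.*

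### 4.1 Overview of the reduction

We reduce from the halting problem for deterministic two-counter machines started with empty counters [14]. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not.

We name the counters $c_2$ and $c_3$, and encode them after $n$ steps by
$$s=-2^{-c_2}3^{-c_3}7^{-n-3}.$$
Each round of the game multiplies $s$ by a **ratio**, of one of three types:

- a *small* ratio $\frac17,\frac1{14},\frac1{21},\frac27$ or $\frac37$, which simulates an instruction;
- the *mirror* ratio $-7^{-3}$, used when Max challenges a branch;
- a *large* ratio $2$, $3$ or $7$, with which Min answers a challenge by bringing $s$ to $1$.

In an honest play, $s$ increases strictly within $[-1,1]$. This matters because the pattern may allow marks to move in one direction only.

A **window** is a triple $\omega=(\lambda_1,\lambda_2,\lambda_3)$ of consecutive ratios in a sequence made of small ratios, then the mirror, then large ratios. A window and a number $s$ determine the *history*
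$$s_3=s,\qquad s_2=s_3/\lambda_3,\qquad s_1=s_2/\lambda_2,\qquad s_0=s_1/\lambda_1 .$$
For $s\ne0$, any two of $|s_0|,\dots,|s_3|$ differ by a factor of at least $2$. This is clear on either side of the mirror. At most three terms follow the mirror, and in absolute value they are at most $7^{-3}\cdot7^2$ times the term before it. Consequently:

$(\ast)$ For $s\neq0$, no non-trivial combination of $s_0,\dots,s_3$ with coefficients in $\{-1,0,1\}$ vanishes.

### 4.2 Carrying a number around a cycle

**Proposition 10.** *There is a cycle $\pi=t_1\cdots t_m$ in $H$, through locations $\ell_0,\dots,\ell_m=\ell_0$, with the following property. For every window $\omega$ and $0\le j\le m$, there is a rational affine map $N^\omega_j$ from $\mathbb R$ to the vectors of sum $1$ indexed by the gaps of $\ell_j$, such that:*

1. *If the history of $(\omega,s)$ increases strictly within $[-1,1]$, then $N_0^\omega(s),\dots,N_m^\omega(s)$ are the valuations of a run along $\pi$.*
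2. *For consecutive windows, $N_m^{(\lambda_1,\lambda_2,\lambda_3)}(s)=N_0^{(\lambda_2,\lambda_3,\lambda_4)}(\lambda_4s)$ for all $s$.*
3. *For $1\le j\le m$, we have $\gamma_{t_j}(N^\omega_{j-1}(s))=\gamma_{t_j}(N^\omega_j(s))$ for all $s$, and this affine function of $s$ is not constant.*

Item (3) says that the survivors of each transition determine $s$.

*Proof.* Start with the cycle $\pi$ of Lemma 6(2).

**Threads and tracks.** A *thread* is a choice of one piece of each $t_j$ such that consecutive pieces lie in the same gap of the location between them. Write $a\leadsto b$ if a thread leads from gap $a$ of $\ell_0$ to gap $b$ of $\ell_m=\ell_0$. Some power of a finite relation is idempotent. Replacing $\pi$ by a power, we may therefore assume that $\leadsto$ is transitive.

Every piece lies on a thread, and every gap of $\ell_0$ has a successor and a predecessor. By finiteness and transitivity, for every gap $v$ there are gaps $a,b$ with
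$$a\leadsto a\leadsto v\leadsto b\leadsto b.$$

A *track* is a sequence of five threads $P_4,P_3,P_2,P_1,P_0$, each ending where the next begins, in which $P_4$ and $P_0$ are loops. Every thread is the middle thread $P_2$ of some track.

**Claim.** *For each $j$, some track has two threads that cross $t_j$ in different arcs.*

Suppose not. Let $P$ and $Q$ be threads such that $Q$ begins where $P$ ends. Choose a loop $R$ at a gap that is a $\leadsto$-successor of the end of $Q$. By transitivity, this gap is also a successor of the end of $P$. So $P$ and $Q$ are both middle threads of tracks that end with $R$. Hence they cross $t_j$ in the same arc.

Now take an infinite run along $\pi\pi\cdots$ that places every fresh mark at a point never marked before. Consider a point of the circle that is never marked. At each step it lies in one piece, and these pieces form consecutive threads. So the point lies in the arc of $t_j$ with the same index in every round.

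This holds for all but countably many points. There are at least two arcs, since $t_j$ is not narrow. Hence the survivors of $t_j$ occupy the same points in every round. But one survivor is not permanent, so it dies, and its point is never marked again. This contradiction proves the claim.

**The runs.** Give each track $\tau$ a rational coefficient $\theta_\tau>0$, with $\sum_\tau\theta_\tau=\frac12$. For a history $s_0,\dots,s_3$, put the following masses, multiplied by $\theta_\tau$, on the threads of $\tau$:

| $P_4$ | $P_3$ | $P_2$ | $P_1$ | $P_0$ |
|---|---|---|---|---|
| $1-s_3$ | $s_3-s_2$ | $s_2-s_1$ | $s_1-s_0$ | $1+s_0$ |

Define the length of a piece or gap as the total mass passing through it, and let $N_j^\omega(s)$ be the resulting gap vector of $\ell_j$. These formulas are affine in $s$, and we use them for all real $s$. The equality in (3) holds by construction.

Under the hypothesis of (1), all masses are non-negative and all middle threads have positive mass. The pieces of each $t_j$ then have positive lengths of sum $1$, and Observation 4(1) gives (1).

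For (2), fix a track. At the end of a round, it has delivered the masses
$$1-s_3,\qquad s_3-s_2,\qquad s_2-s_1,\qquad 1+s_1$$
to the starting gaps of $P_3,P_2,P_1,P_0$ respectively. The next round, with history $s_1,\dots,s_4$, starts from the same distribution. Indeed, $P_4$ and $P_3$ start in the same gap, and $(1-s_4)+(s_4-s_3)=1-s_3$.

It remains to make the functions in (3) non-constant. Fix $j$ and $\omega$. For a track and an arc of $t_j$, let $e_i=1$ if $P_i$ crosses $t_j$ in that arc, and $e_i=0$ otherwise. Up to an additive constant, the track contributes
$$\theta_\tau\sum_{i=0}^{3}(e_i-e_{i+1})\,s_i$$
to the length of the arc. By the claim and $(\ast)$, this has non-zero slope in $s$ for some track and some arc. So the vectors $\theta$ for which (3) fails at $(j,\omega)$ lie in a proper linear subspace. Choose a positive rational $\theta$ outside these finitely many subspaces, and normalise it. ∎

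The cycle and the maps depend only on the pattern, and not on the machine.

### 4.3 Controlling the encoding

Consider a location with $X_0\ne\emptyset$ and integers $a_0,\dots,a_p\ge0$. Repeat $p+1$ times the rigid transition that waits for the largest clocks to reach $1$ and resets them, and then stop in a goal location. The delays are $g_p,g_{p-1},\dots,g_0$. With location weights $a_p,\dots,a_0$, this acyclic module costs $\sum_ia_ig_i$.

Let $\Lambda$ be a rational point or line in the hyperplane $\sum_i g_i=1$. Choose finitely many integer linear forms, including $0$ and closed under negation, whose common zeros in the hyperplane are exactly $\Lambda$. Let $\mathrm{dev}_\Lambda(\nu)$ be their maximum at $\nu$. It is within constant factors of the distance from $\nu$ to $\Lambda$.

In the module $\mathsf{Check}(\Lambda)$, Max picks one of these forms $f$ by an idle transition, and the game ends with cost $B+f(\nu)$. Here $B$ is an integer that bounds the absolute values of all coefficients in the finitely many modules we use. Since $\sum_i g_i=1$, the module above realises this cost with non-negative weights. The value of $\mathsf{Check}(\Lambda)$ is $B+\mathrm{dev}_\Lambda(\nu)$.

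**Lemma 11.** *There is a constant $C\ge1$ such that the following holds for all $\omega,j,s,\eta$ and every step from $\nu$ to $\nu'$ along $t_j$. If*
$$\|\nu-N_{j-1}^\omega(s)\|\le\eta\quad\text{and}\quad \mathrm{dev}_{N_j^\omega(\mathbb R)}(\nu')\le\eta,$$
*then $\|\nu'-N_j^\omega(s)\|\le C\eta$.*

*Proof.* Choose $s'$ with $\|\nu'-N_j^\omega(s')\|=O(\eta)$. The vector $\gamma_{t_j}(\nu)=\gamma_{t_j}(\nu')$ is within $O(\eta)$ of the values at both $s$ and $s'$ of the affine function in Proposition 10(3). That function is not constant, so $|s-s'|=O(\eta)$. ∎

### 4.4 Combining the modules

Given a machine $\mathcal M$, we build a game whose weights are zero outside the $\mathsf{Check}$ modules. Its finite control stores the machine state and the current window $\omega$. All discrete choices are made by idle transitions. Initially $\omega=(\frac17,\frac17,\frac17)$ and $s=-7^{-3}$. The number $s$ is not stored in the control. It serves only in the analysis.

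**Initialisation.** Let $(X_0,\dots,X_p)$ be the region of $\ell_0$. From $\mathbf 0$, Min takes $p$ free transitions, the $i$-th of which resets $X_0\cup\dots\cup X_{p-i}$. She can thus reach any valuation of $\ell_0$. Max may then enter $\mathsf{Check}(\{N_m^\omega(-7^{-3})\})$.

**A round with ratio $\lambda$.** The window is shifted to end with $\lambda$, and $s$ becomes $\lambda s$. Min plays copies of $t_1,\dots,t_m$. After $t_j$, Max may continue or enter $\mathsf{Check}(N_j^\omega(\mathbb R))$.

**Simulation.** In every machine state, Min may stop and enter $\mathsf{Check}(\{N^\omega_m(0)\})$. In the halting state she must do so. Otherwise the instruction concerns a counter $c_a$ with $a\in\{2,3\}$.

- An increment is a round with ratio $\frac1{7a}$.
- For a branch, Min announces "zero" or "non-zero", and Max accepts or challenges. If he accepts, a round with ratio $\frac17$ or $\frac a7$ respectively leads to the announced successor state.

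**Challenge.** A mirror round is played first.

- After "zero", Min may play any number of rounds with ratios in $\{2,3,7\}\setminus\{a\}$.
- After "non-zero", she must play one round with ratio $a$. She may then play any number of rounds with ratios in $\{2,3,7\}$.

She finishes by entering $\mathsf{Check}(\{N_m^\omega(1)\})$.

All cycles of this game have weight zero and consist of idle transitions and copies of transitions of $H$. So the game is built on $\mathcal A$. Theorem 9 now follows from the next statement.

**Proposition 12.** *The value of the game is at most $B$ if and only if $\mathcal M$ does not halt.*

*Proof.* **Min's strategy when $\mathcal M$ does not halt.** She announces truthfully and follows the valuations $N_j^\omega(s)$, which is possible by Proposition 10(1) and (2). Any check that Max enters costs $B$. If he challenges, she multiplies $s$ up to exactly $1$ and pays $B$. Otherwise she stops after $n$ instructions and pays at most $B+O(7^{-n})$. Since $n$ is arbitrary, the value is at most $B$.

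**Max's strategy when $\mathcal M$ halts.** Fix $\varepsilon>0$. Max enters a check as soon as its deviation is at least $\varepsilon$, and he plays optimally inside every check. He challenges the first false announcement.

Suppose that he has declined all checks during the first $r$ steps along copies of $\pi$. Enlarge $C$ to cover the initial check. By Lemma 11 and Proposition 10(2), the valuation is then within $C^{r+1}\varepsilon$ of the current $N_j^\omega(s)$.

The simulation lasts at most as many rounds as the run of $\mathcal M$. After the mirror, $s$ at least doubles in each round. Each $N_m^\omega$ is non-constant by Proposition 10(3). So there is a number $R$, independent of $\varepsilon$ and of Min's choices, such that $\|N_m^\omega(s)\|>2$ after $R$ rounds. Valuations have norm at most $1$. If $C^{mR+1}\varepsilon<1$, then either Max enters a check and obtains at least $B+\varepsilon$, or Min stops before $R$ rounds are complete.

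When she stops, $(\omega,s)$ belongs to a finite set independent of $\varepsilon$. Moreover, $s$ differs from her target:

- During the simulation, $s\ne0$.
- After a false "zero", the exponent of $a$ in $s$ stays negative, so $s\neq1$.
- After a false "non-zero", that exponent is positive, so $s\ne1$.

As $N_m^\omega$ is injective, the deviation of $N_m^\omega(s)$ from the target point is at least some $\delta>0$ independent of $\varepsilon$. The actual deviation is at least $\delta-O(C^{mR+1}\varepsilon)$, which exceeds $\varepsilon$ when $\varepsilon$ is small. For such $\varepsilon$, the value is at least $B+\varepsilon$. ∎

## 5 Tame weighted timed games

We now prove Theorem 1. A set is **definable** if it is defined by a first-order formula over $(\mathbb R,+,<)$ with rational constants. This theory has effective quantifier elimination [11]. Hence equality of definable sets is decidable, and definable functions are piecewise linear with rational coefficients. All formulas below are constructed effectively.

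### 5.1 Simplifications from almost divergence

We use the following results of Busatto-Gaston, Monmege and Reynier.

**Proposition 13** ([9, Sections 3–5]; see also [10]). *In an almost divergent WTG in region form:*

1. *The kernel is computable, and every cycle of kernel transitions is a zero-cycle.*
2. *Whether the value is $+\infty$, $-\infty$ or finite depends only on the location, and is decidable.*
3. *The finite values are bounded.*

Let $\mathit{Win}$ be the set of triples $(\ell,\nu,c)$ from which Min can guarantee weight at most $c$. We call $c$ the *budget*. Each step decreases it by the weight of the step.

From a location of finite value, a move to a location of infinite value loses for the player who makes it, whatever the budget. We delete all locations of infinite value. This preserves almost divergence, tameness, and $\mathit{Win}$ on the remaining locations. Min can now force a goal location from everywhere, and an attractor strategy does so within $|L|$ steps.

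Let $\mathit{Win}_K$ be defined like $\mathit{Win}$, except that plays may use at most $K$ transitions outside the kernel. The next lemma is a budget version of the semi-unfolding of [5, 9].

**Lemma 14.** *$\mathit{Win}=\mathit{Win}_K$ for some $K$.*

*Proof.* Let the integer $M$ bound, in absolute value, all values and the weights of all runs of length at most $|L|$. Min follows a winning strategy until the budget is at least $M$, and then switches to the attractor strategy. This is still winning. Before the switch, the budget is at least the current value, so it stays in $[-M,M)$.

The runs along a fixed path form a convex set, so their weights form an interval. By almost divergence, the runs along cycles through a given non-kernel transition therefore all have weight at least $1$, or all have weight at most $-1$. So that transition occurs at most $2M+1$ times before the switch. Take $K=(2M+1)|T|+|L|$. ∎

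The weight-erasing step of [13] extends to any number of clocks.

**Lemma 15.** *There is a definable function $\varphi$ on configurations such that every kernel step from $q$ to $q'$ has weight $\varphi(q)-\varphi(q')$.*

*Proof.* Put $\varphi=0$ outside the kernel. In each strongly connected component of the kernel, fix a location $\ell_*$. By Observation 4(1), every configuration $q$ of the component is the end of a kernel run $\rho$ that starts in $\ell_*$. By Proposition 13(1), every kernel run from $q$ back to $\ell_*$ has weight opposite to that of $\rho$.

Let $\varphi(q)$ be this common weight. It is definable from any one kernel path to $\ell_*$. The required identity follows by prefixing the step to a run from $q'$ to $\ell_*$. ∎

### 5.2 Solving tame kernels

Let $H$ be a set of kernel transitions. For each transition $t\notin H$, suppose that we are given an *exit condition* $E_t$, which is a set of valuations of its source. Consider the game without weights that stops as soon as a player selects some $t\notin H$. Min wins if the valuation from which $t$ was selected lies in $E_t$. She loses infinite plays.

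Let $W=(W_\ell)$ be a family of sets of valuations, indexed by the non-goal locations. For $t\in H$ from $\ell$ to $\ell'$, let $\mathrm{Pre}_t(W)$ be the set of valuations of $\ell$ that have some $t$-successor in $W_{\ell'}$ if Min owns $\ell$, and all their $t$-successors there if Max owns $\ell$. For $t\notin H$, put $\mathrm{Pre}_t(W)=E_t$.

As in any reachability game, Min's winning set is the least solution of the monotone system
$$W_\ell=\bigcup_{t\text{ leaving }\ell}\mathrm{Pre}_t(W)\quad(\ell\in L_{\mathsf{Min}}),\qquad\quad W_\ell=\bigcap_{t\text{ leaving }\ell}\mathrm{Pre}_t(W)\quad(\ell\in L_{\mathsf{Max}}).$$
By the Knaster–Tarski theorem, it is also the least family that satisfies these equations with $\supseteq$ in place of $=$.

**Proposition 16.** *Let $H$ be tame, and let the exit conditions be definable in terms of the valuation and a tuple $u$ of real parameters. Then the least solution $W$ is definable in terms of the valuation and $u$.*

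*Proof.* We use induction on $|H|$, for any number of parameters. The case $H=\emptyset$ is immediate.

We can solve the strongly connected components of the graph $(L,H)$ from the bottom up. Once the target of a transition between components is solved, that transition becomes a definable exit condition. We may therefore assume that $H$ is strongly connected and consider only its locations. Let $t$ be a bottleneck of $H$.

**Fixing the permanent marks.** The *shape* of a configuration is the vector of distances between consecutive permanent marks, up to cyclic shift. It is $(1)$ if there is at most one permanent mark. By Lemma 6(1), transitions of $H$ preserve the shape. So the system can be solved separately on each set $F_\sigma$ of configurations of shape $\sigma$. The same holds for every subset of $H$.

**Describing $\mathrm{Pre}_t$ by finitely many numbers.** Since $t$ is narrow, $\gamma_t(\nu)$ is a cyclic shift of $\sigma$ for every source valuation $\nu$ in $F_\sigma$. Let $\sigma^1,\dots,\sigma^r$ be these shifts. Since $t$ is one-sided, Observation 4(3) shows that, for *every* family $W'$, there are intervals $J_1,\dots,J_r\subseteq[0,1]$ such that
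$$\mathrm{Pre}_t(W')\cap F_\sigma=\bigcup_{i=1}^r\{\nu:\ \gamma_t(\nu)=\sigma^i,\ g_p(\nu)\in J_i\}.$$
Code the endpoints of the intervals, and whether each is included, by a real tuple $J$ of fixed length. The right-hand side is then a set $E(\sigma,J)$, definable in terms of $\nu$, $\sigma$ and $J$.

**Removing the bottleneck.** Let $W^{\sigma,J}$ be the least solution for $H\setminus\{t\}$, with $E(\sigma,J)$ as the exit condition of $t$. By induction, it is definable with parameters $(u,\sigma,J)$. Call $J$ *stable* if
$$\mathrm{Pre}_t(W^{\sigma,J})\cap F_\sigma\subseteq E(\sigma,J).$$
This is a first-order condition on $(u,\sigma,J)$. We claim that, on $F_\sigma$,
$$W=\bigcap_{J\text{ stable}}W^{\sigma,J}.$$

If $J$ is stable, then on $F_\sigma$ the family $W^{\sigma,J}$ satisfies the original system with $\supseteq$. So it contains $W$ there.

Conversely, choose $J$ with $E(\sigma,J)=\mathrm{Pre}_t(W)\cap F_\sigma$. On $F_\sigma$, the family $W$ solves the modified system, so it contains $W^{\sigma,J}$ there. By monotonicity of $\mathrm{Pre}_t$, this $J$ is stable. The claim follows.

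The shape of a configuration is definable, and the intersection is a universal quantification over $J$. Hence $W$ is definable. ∎

*Proof of Theorem 1.* Transitions into goal locations lie outside the kernel. So $\mathit{Win}_0$ consists of the goal configurations with $c\ge0$.

Suppose that $\mathit{Win}_K$ is definable. By Lemma 15, the quantity $u=c-\varphi(\ell,\nu)$ is constant along kernel steps. For a non-kernel transition $t$ from $\ell$ to $\ell'$ with reset set $Y$, let $E_t$ be the set of $\nu$ such that
$$\bigl(\ell',\ (\nu+d)[Y:=0],\ u+\varphi(\ell,\nu)-d\,w(\ell)-w(t)\bigr)\in\mathit{Win}_K$$
for some legal delay $d$ if Min owns $\ell$, and for all legal $d$ if Max does.

Apply Proposition 16 to the whole kernel with parameter $u$, and substitute $u=c-\varphi(\ell,\nu)$. This defines $\mathit{Win}_{K+1}$ on non-goal locations. On goal locations the condition remains $c\ge0$.

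We compute these sets until $\mathit{Win}_{K+1}=\mathit{Win}_K$, which happens by Lemma 14. Each set determines the next, so the sequence is then constant and equal to $\mathit{Win}$. This decides the Existence Problem. Finally,
$$\mathsf{Val}(\ell,\nu)=\inf\{c:(\ell,\nu,c)\in\mathit{Win}\}$$
is a definable function, which gives the remaining assertions. ∎

### 5.3 The two dichotomies

*Proof of Theorem 2.* Suppose that the simple pattern $\mathcal A$ is not tame. Then some strongly connected set has no bottleneck. All its transitions are one-sided, so none is narrow, and Theorem 9 applies.

Suppose now that $\mathcal A$ is tame. Let $H$ be a strongly connected subset of the kernel of a game built on $\mathcal A$. If all transitions of $H$ are idle, Lemma 6(3) provides a bottleneck. Otherwise the transitions of $\mathcal A$ that are copied in $H$ form a strongly connected set $H'$. Marks that are permanent in $H'$ are permanent in $H$, so a copy of a bottleneck of $H'$ is a bottleneck of $H$. The game is therefore tame, and Theorem 1 applies. ∎

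*Proof of Corollary 3.* **Decidability.** Suppose that any two distinct members of $\mathcal F$ cover $\mathcal X$. Let $H$ be a strongly connected subset of the kernel. By Lemma 6(3), we may assume that $H$ contains a free transition $t$, with reset set $Y$. We show that $t$ is a bottleneck. This is clear if $Y=\mathcal X$, so let $Y\neq\mathcal X$. Consider a run in $H$ that uses every transition of $H$ and later takes $t$.

Let $Y'$ be the last non-empty reset set before this occurrence of $t$. At the source of $t$ we have $Y'\subseteq X_0$. If $Y'=Y$, then $X_p$ contains a clock outside $Y$, so mark $p$ survives. If $Y'\ne Y$, then $\mathcal X\setminus Y\subseteq X_0$, so mark $0$ survives. Thus $t$ is one-sided.

If $Y$ is the only non-empty reset set in $H$, the clocks outside $Y$ are never reset, and the survivors of $t$ are permanent. Otherwise the clocks outside $Y$ were all last reset by the same step, and $t$ has a single survivor. Thus $t$ is narrow, and Theorem 1 applies.

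**Undecidability.** Suppose that $Y\ne Y'$ belong to $\mathcal F$ and that $Z=\mathcal X\setminus(Y\cup Y')$ is non-empty. We define a pattern with two locations.

- If $Y$ and $Y'$ are incomparable, take the regions $(Y,Y'\setminus Y,Z)$ and $(Y',Y\setminus Y',Z)$. A free transition resetting $Y'$ leads from the first to the second. A free transition resetting $Y$ leads back.
- If, say, $Y\subsetneq Y'$, take the regions $(Y',Z)$ and $(Y,Y'\setminus Y,Z)$. A free transition resetting $Y$ leads from the first to the second. A transition with delay $0$ resetting $Y'$ leads back.

In both cases each transition has two survivors, and only the mark of $Z$ is permanent. No transition is narrow, so Theorem 9 applies. ∎
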